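\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,tikz,hyperref}
\usetikzlibrary{automata,positioning}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Counting the Traps of Policy Gradient with Tree Search:\\ When Lookahead Divides the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy Gradient with Tree Search (PGTS) replaces the Q-function in the policy gradient by its $m$-step lookahead. Koren et al.\ showed that its set of stationary policies shrinks as $m$ grows. We ask how many stationary policies remain, counting those with equal return once. For MDPs with $n$ states besides the initial and terminal ones, the largest possible number is exactly $2^n$ at every depth. For finite-horizon MDPs it is exactly $2^{\floor{n/(m+1)}}$. More generally, if $c$ of the $n$ states lie on cycles, the worst case over generic rewards is $2^{c+\Theta((n-c)/(m+1))}$ up to rounding. For arbitrary rewards the second term grows by at most a factor $O(\log^2 m)$. In deterministic MDPs the number is at most $(n+1)e^{n/(m+1)}$, whatever the cycles. Lookahead can therefore fail to thin out the traps only when random transitions and cycles occur together. Our upper bounds do not depend on the discount factor, the number of actions or the scale of the rewards.
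\end{abstract}

\section{Introduction}

Policy gradient (PG) methods are among the main tools of reinforcement learning. Their objective is not concave, but in tabular Markov Decision Processes (MDPs) all stationary points are optimal when the initial distribution covers every state \cite{agarwal,bhandari}. An agent that always starts from the same state has no such guarantee. The gradient vanishes at the states it does not visit, so poor decisions there are never corrected, and those decisions in turn discourage the agent from visiting.

Lookahead is a natural remedy. It accelerates policy iteration \cite{efroni1} and policy mirror descent \cite{protopapas}, both of which update every state. Policy Gradient with Tree Search (PGTS), introduced by Kumar et al.\ \cite{kumar}, uses an $m$-step lookahead and updates only the visited states. The closest work to ours is that of Koren et al.\ \cite{koren}. They characterized the set $\Pi^m$ of stationary policies of PGTS, proved that $\Pi^m\subseteq\Pi^{m-1}$, and tabulated these sets for two small MDPs. DeWeese and Qu \cite{deweese} proposed a different multi-step gradient and bounded the suboptimality of its critical points.

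These results do not say how many traps there are. An inclusion is consistent with lookahead removing almost all of them, and also with it removing none. Critical points have been counted in partially observable problems, algebraically by M\"uller and Mont\'ufar \cite{muller} and numerically by Anderson and Mont\'ufar \cite{anderson}. There the multiplicity comes from the restricted policy class. We know of no earlier count of the traps caused by unvisited states, with or without lookahead.

This work gives that count. Let $n$ be the number of states other than the initial and terminal ones. Standard PG can have $2^n$ traps with different returns, and no more. We show that depth $m$ divides this exponent by exactly $m+1$ in finite-horizon MDPs. It does so up to a factor of two in acyclic MDPs with generic rewards, even when transitions skip arbitrarily far ahead. A similar bound holds in all deterministic MDPs, where depth $n$ leaves only $O(n)$ traps.

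In general MDPs, however, the worst case is $2^n$ at every depth. It is attained by acyclic deterministic dynamics in which moves are made to fail with an arbitrarily small probability. All the traps in our lower bounds attract an open set of initial policies.

\section{Preliminaries}

We consider a finite MDP $(\St,\A,P,R,\gamma,s_0)$ with discount factor $\gamma\in(0,1)$ and initial state $s_0$. The available actions may depend on the state. A general initial distribution can be modeled by a new initial state with one random transition. The \emph{successors} of action $a$ at $s$ are the states $s'$ with $P(s'|s,a)>0$.

A policy $\pi$ has transition matrix $P^\pi$, values $v^\pi$ and $Q^\pi$, return $J^\pi=v^\pi(s_0)$ and discounted occupancy measure $d^\pi$. Its \emph{support} is $\sigma_\pi=\{s: d^\pi(s)>0\}$. We write $T^\pi$ for the Bellman operator of $\pi$, and $T$ for the optimal Bellman operator on both values and Q-values. Thus
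\[
(T^mQ^\pi)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)(T^mv^\pi)(s'),\qquad v^\pi\le Tv^\pi\le T^2v^\pi\le\cdots.
\]

A state is \emph{terminal} if its only action is a self-loop. Let $Z$ consist of $s_0$ and the terminal states, and let $\bs_\pi=\sigma_\pi\cup Z$. The states outside $Z$ are \emph{inner}, and $n$ is their number.

The \emph{transition graph} has an edge from each state to each of its possible successors. An inner state is \emph{cyclic} if it lies on a directed cycle of this graph, self-loops included, and \emph{one-way} otherwise. We denote the two sets by $C$ and $W$ and their sizes by $c$ and $w$, so $n=c+w$. The MDP is \emph{acyclic} if $c=0$, and \emph{deterministic} if every action has one successor. It is \emph{finite-horizon} if the non-terminal states split into layers $\St_0=\{s_0\},\St_1,\St_2,\dots$ such that every transition from $\St_i$ leads to $\St_{i+1}$ or to a terminal state.

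The reward is \emph{generic} if, for every state $s$ and all deterministic policies $\rho,\rho'$, the equality $v^\rho(s)=v^{\rho'}(s)$ implies that $\rho$ and $\rho'$ agree at $s$ and at every state that $\rho$ can reach from $s$. If they disagree at such a state $y$, then $R(y,\rho(y))$ has a positive coefficient in the linear function $v^\rho(s)-v^{\rho'}(s)$ of $R$. Hence every reward outside a finite union of hyperplanes is generic.

\section{Method}

PGTS with depth $m\ge0$ and learning rate $\eta>0$ is the iteration \cite{kumar,koren}
\begin{equation}\label{eq:pgts}
\pi_{k+1}(\cdot|s)=\mathrm{proj}\Big[\pi_k(\cdot|s)+\eta\, d^{\pi_k}(s)\,(T^mQ^{\pi_k})(s,\cdot)\Big],
\end{equation}
where $\mathrm{proj}$ is the Euclidean projection onto the simplex. Depth $0$ is standard PG. Let $\Pi^m$ be the set of fixed points. By Lemmas 1 and 2 of \cite{koren}, it does not depend on $\eta$, and
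\begin{equation}\label{eq:stat}
\pi\in\Pi^m\iff T^{m+1}v^\pi=v^\pi\ \text{ on }\sigma_\pi .
\end{equation}
We call $\pi\in\Pi^m$ \emph{strict} if $(T^mQ^\pi)(s,\cdot)$ has a unique maximizer at every $s\in\sigma_\pi$.

The set $\Pi^m$ is usually infinite, because a policy can be perturbed at the states it never visits. We therefore count stationary returns:
\[
N_m=\big|\{J^\pi:\pi\in\Pi^m\}\big|.
\]
This count includes the optimal return. For generic rewards it equals the number of stationary policies, once we identify policies that differ only at unvisited states (Appendix~\ref{app:aux}).

Our examples are built from \emph{ropes}, which are modeled on the Tightrope MDP of Efroni et al.\ \cite{efroni2}. There are two kinds.
\begin{itemize}
\item A \emph{corridor} is a chain of $m+1$ states, linked by a deterministic action `forward' with reward $0$.
\item A \emph{slippery state} is a single state in which every move fails with probability $p\in(0,1]$ and leaves the agent in place.
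\end{itemize}
The first state of a rope is its \emph{entry} and the last is its \emph{exit}. Every state of a rope also has an action `fall', which never fails, pays $-M$, and leads to a terminal state $\bot$ with reward $0$.

\begin{example}[Serial ropes]\label{ex:serial}
Take ropes $1,\dots,q$ of either kind, with $p<1$, and regard $s_0$ as exit $0$. From exit $i$ the agent can jump to the entry of any rope $j>i$ for reward $2^{-j}$, or to $\bot$ for reward $0$. At a slippery state these rewards are multiplied by $1-\gamma p$. For $I\subseteq\{1,\dots,q\}$, the policy $\pi_I$ crosses the ropes in $I$ in increasing order and then jumps to $\bot$. On the other ropes it always falls. The picture shows a corridor and a slippery state for $m=1$, with the falls omitted.
\begin{center}
\begin{tikzpicture}[node distance=2.3cm,on grid,auto,-stealth,thick]
\node[state] (s) {$s_0$};
\node[state] (a) [right=of s] {};
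\node[state] (b) [right=of a] {};
\node[state] (c) [right=of b] {};
\node[state] (t) [right=of c] {$\bot$};
\path (s) edge node {$1/2$} (a)
      (a) edge node {\small forward} (b)
      (b) edge node {$1/4$} (c)
      (c) edge node {$0$} (t)
      (c) edge [loop above] node {\small slip} ()
      (s) edge [bend left=32] node {$1/4$} (c)
      (b) edge [bend right=30] node {} (t)
      (s) edge [bend right=32] node [below] {$0$} (t);
\end{tikzpicture}
\end{center}
\end{example}

\begin{example}[Parallel ropes]\label{ex:parallel}
Take ropes $1,\dots,q$ whose exits have one move, to $\bot$, with reward $0$. We use three versions.
\begin{itemize}
\item[(a)] For each $I\subseteq\{1,\dots,q\}$, an action at $s_0$ pays $\sum_{j\in I}2^{-j}$ and enters a uniformly random rope of $I$. For $I=\emptyset$ it leads to $\bot$.
\item[(b)] As in (a), but only the sets with $|I|\le1$ are allowed, and all ropes are slippery states with $p=1$. This MDP is deterministic.
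\item[(c)] The only action at $s_0$ leads to one of $q$ gate states, uniformly at random. At gate $j$ the agent can enter rope $j$ for reward $2^{-j}$, or go to $\bot$ for reward $0$.
\end{itemize}
In each version, $\pi_I$ uses the ropes in $I$ without falling, and always falls on the others.
\end{example}

Suppose the search looks into a rope on which the current policy falls. After $m$ further steps it may still be on the rope, and it then charges the agent for a fall. A corridor needs $m+1$ states to have this effect, whereas one slippery state has it at every depth. The next section shows that no construction uses its states much more efficiently.

\section{The Number of Stationary Points of PGTS}

We first give a comparison lemma that underlies all the upper bounds. We then find the exact worst case for general and for finite-horizon MDPs, and finally turn to the roles of cycles and of randomness. Throughout, $\gamma\in(0,1)$ and $m\ge 0$ are arbitrary. The proofs are in the appendix.

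\paragraph{A better policy must leave the support for $m+1$ steps.}
A \emph{$\rho$-window} is a sequence of states $y_0,\dots,y_m$, not necessarily distinct, with $P^\rho(y_{i+1}|y_i)>0$ for all $i<m$. A set $D$ is \emph{closed} under $\rho$ if $\rho$ cannot leave it.

\begin{lemma}[Window lemma]\label{lem:window}
Let $\pi\in\Pi^m$, let $\rho$ be any policy, and let $D$ be closed under $\rho$. If every $\rho$-window in $D$ meets $\bs_\pi$, then $v^\rho\le T^mv^\pi$ on $D$. In particular, $v^\rho\le v^\pi$ on $D\cap\bs_\pi$.
\end{lemma}

The ropes are designed to contain windows that the support can avoid. The next result confirms that they produce traps.

\begin{proposition}[The examples are traps]\label{prop:examples}
In Example~\ref{ex:serial} and in each version of Example~\ref{ex:parallel}, for all large $M$, the policies $\pi_I$ are strict elements of $\Pi^m$ with pairwise distinct returns. Moreover, in any MDP and for any $\eta>0$, every strict $\pi\in\Pi^m$ has a neighborhood from which one step of \eqref{eq:pgts} leads to a stationary policy with return $J^\pi$.
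\end{proposition}

\begin{theorem}[Exact worst cases]\label{th:exact}
Among MDPs with $n$ inner states, the maximum of $N_m$ is $2^n$. Among finite-horizon MDPs with $n$ inner states, the maximum is $2^{\floor{n/(m+1)}}$.
\end{theorem}

The contrast does not rely on large action sets. Example~\ref{ex:parallel}(c) has at most two actions per state. It gives $2^{\floor{n/2}}$ stationary returns with slippery states, and a finite-horizon MDP with $2^{\floor{n/(m+2)}}$ stationary returns with corridors.

\paragraph{Only cyclic states resist lookahead.}
The finite-horizon bound holds because every $(m+1)$-th layer cuts all windows of inner states. An acyclic MDP need not have a small cut. If every state can lead to every later one, a set that meets all windows must contain all but $m$ inner states. Our main theorem shows that the count is small nevertheless. Let $H$ be the binary entropy in bits.

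\begin{theorem}[Cyclic and one-way states]\label{th:main}
Consider an MDP with $c$ cyclic and $w$ one-way states.
\begin{itemize}
\item[(i)] If the reward is generic, then
\[
\log_2N_m\le c+\Big\lfloor\frac{w}{\floor{m/2}+1}\Big\rfloor\le c+\frac{2w}{m+1}.
\]
\item[(ii)] For every reward and every $m\ge10$,
\[
\log_2N_m\le c+w\,H\big(H(1/m)\big)=c+O\Big(\frac{w\log^2m}{m}\Big).
\]
\item[(iii)] For all $c$ and $w$ there is such an MDP, with a generic reward, for which
\[
\log_2N_m\ge c+\Big\lfloor\frac{w}{m+1}\Big\rfloor.
\]
\end{itemize}
\end{theorem}

Part (i) is proved by Algorithm~\ref{alg}. It keeps a set $K$ of states known to lie in $\bs_\pi$ and a set $B$ of states known to lie outside it. At each step it finds a window on which every remaining support is a final segment. Asking whether the middle state is visited then settles half of the window, whichever the answer.

In the algorithm, a set $\tau$ is \emph{viable} if each of its states has an action whose successors all lie in $\tau$. These actions define the \emph{MDP restricted to $\tau$}, and $v_\tau$ denotes its optimal value.

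\begin{algorithm}[ht]
\caption{$\textsc{List}(K,B)$, called with $(K,B)=(Z\cup X,\;C\setminus X)$ for every $X\subseteq C$}
\label{alg}
\begin{algorithmic}[1]
\STATE Let $\tau$ be the largest viable subset of $\St\setminus B$. If $K\not\subseteq\tau$, stop.
\STATE Let $\rho$ be a deterministic optimal policy of the MDP restricted to $\tau$.
\STATE Call a $\rho$-window inside $\tau\setminus K$ a \emph{gap}. If there is no gap, output $\rho$ and stop.
\STATE Choose a gap $x_0,\dots,x_m$ such that no gap starts at a state reachable from $x_0$ in one or more steps. Let $j=\floor{m/2}$.
\STATE Call $\textsc{List}(K\cup\{x_j,\dots,x_m\},\,B)$ and $\textsc{List}(K,\,B\cup\{x_0,\dots,x_j\})$.
\end{algorithmic}
\end{algorithm}

Ties between actions, which are common with sparse rewards, destroy the final-segment property. For part (ii) we instead predict which states can be added to the support without changing the optimal restricted value. We do so with the halving algorithm of online learning \cite{littlestone}, and describe each stationary return by the positions of the mistakes.

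\paragraph{Cycles cost little without randomness.}
A deterministic trajectory ends in a single cycle. Consequently, cycles no longer protect an exponential number of traps from the search.

\begin{theorem}[Deterministic MDPs]\label{th:det}
In a deterministic MDP with $n$ inner states and any reward,
\[
N_m\le(m+1)\Big(1+\frac1{m+1}\Big)^n-m\le(n+1)\,e^{n/(m+1)}.
\]
Some deterministic MDP with $n$ inner states has $N_m\ge\max\{2^{\floor{n/(m+1)}},\,n+1\}$.
\end{theorem}

The worst case of $\log N_m$ is therefore $\Theta(n/(m+1)+\log n)$. The upper bound gives the exact maximum at both ends of the range: it is $2^n$ for $m=0$, and $n+1$ for $m+1\ge n^2$. Already for $m+1\ge n$ it gives $N_m\le1+(e-1)n$. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Class of MDPs & Lower bound & Upper bound\\
\toprule
All & $2^n$ & $2^n$\\
Finite-horizon & $2^{\floor{n/(m+1)}}$ & $2^{\floor{n/(m+1)}}$\\
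Acyclic, generic reward & $2^{\floor{n/(m+1)}}$ & $4^{n/(m+1)}$\\
Acyclic, any reward ($m\ge10$) & $2^{\floor{n/(m+1)}}$ & $2^{O(n\log^2m/m)}$\\
Deterministic & $\max\{2^{\floor{n/(m+1)}},n+1\}$ & $(n+1)e^{n/(m+1)}$\\
\bottomrule
\end{tabular}
\caption{The largest number of stationary returns at depth $m$, with $n$ inner states.}
\label{tab}
\end{table}

The count does not measure how bad the traps are. For that purpose, Koren et al.\ \cite{koren} introduced the worst stationary return $b^m=\min_{\pi\in\Pi^m}J^\pi$. Algorithm~\ref{alg} lets us compute it.

\begin{corollary}\label{cor:compute}
For a generic reward, all stationary returns, and hence $b^m$, can be computed by solving at most $3\cdot2^{c+2w/(m+1)}$ MDPs no larger than the given one. The other work for each is polynomial in $|\St|$, $|\A|$ and $m$.
\end{corollary}

In an acyclic MDP with a generic reward and $m\ge n/\log n$, polynomially many planning problems thus decide whether depth $m$ removes every suboptimal stationary point. Two questions remain open.

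\begin{itemize}
\item Is the correct base $2$ for deterministic and for acyclic MDPs, as it is for finite-horizon ones? Our upper bounds have bases $e$ and $4$. We also do not know whether ties can increase the order of the exponent.
\item Do long cycles matter? Theorem~\ref{th:main} charges one bit for every cyclic state, while its lower bound uses self-loops. The simplest unresolved case is a stochastic MDP in which every cycle through an inner state also passes through $s_0$.
\end{itemize}

\section{Conclusion}

We counted the stationary returns of PGTS as a function of the search depth. In finite-horizon, acyclic and deterministic MDPs, depth $m$ divides the logarithm of the worst-case count by roughly $m+1$. With both random transitions and cycles, the worst case at every depth is the same as for standard PG.

Koren et al.\ suggested that the benefit of lookahead depends on the structure of the MDP. For the number of traps, our results identify two structural properties that each guarantee a benefit: deterministic transitions, and few states on cycles.

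\begin{thebibliography}{99}
\bibitem{agarwal} A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22(98), 2021.
\bibitem{anderson} R. A. Anderson and G. Mont\'ufar. The value function semi-algebraic set in partially observable Markov decision processes. arXiv:2606.03048, 2026.
\bibitem{baker} B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{Journal of the ACM}, 41(1), 1994.
\bibitem{bendavid} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem{bhandari} J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 2024.
\bibitem{deweese} A. DeWeese and G. Qu. Revisiting policy gradients for restricted policy classes: Escaping myopic local optima with $k$-step policy gradients. arXiv:2605.10909, 2026.
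\bibitem{edelman} P. H. Edelman and R. E. Jamison. The theory of convex geometries. \emph{Geometriae Dedicata}, 19, 1985.
\bibitem{efroni1} Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. In \emph{ICML}, 2018.
\bibitem{efroni2} Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. Multiple-step greedy policies in online and approximate reinforcement learning. In \emph{NeurIPS}, 2018.
\bibitem{koren} U. Koren, N. Kumar, U. Gadot, G. Ramponi, K. Levy and S. Mannor. Policy gradient with tree search: Avoiding local optimas through lookahead. arXiv:2506.07054, 2025.
\bibitem{kumar} N. Kumar, P. Agrawal, K. Y. Levy and S. Mannor. Policy gradient with tree search (PGTS) in reinforcement learning evades local maxima. In \emph{Tiny Papers at ICLR}, 2024.
\bibitem{littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
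\bibitem{lubell} D. Lubell. A short proof of Sperner's lemma. \emph{Journal of Combinatorial Theory}, 1, 1966.
\bibitem{muller} J. M\"uller and G. Mont\'ufar. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. In \emph{ICLR}, 2022.
\bibitem{protopapas} K. Protopapas and A. Barakat. Policy mirror descent with lookahead. In \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Auxiliary facts}\label{app:aux}

Let $\pi\in\Pi^m$. The sequence $T^tv^\pi$ is nondecreasing in $t$, and it is constant at terminal states. So \eqref{eq:stat} gives
\begin{equation}\label{eq:flat}
T^tv^\pi=v^\pi\ \text{ on }\bs_\pi,\qquad 0\le t\le m+1.
\end{equation}
The case $t=1$ shows that every action $a$ used by $\pi$ at $s\in\sigma_\pi$ has $Q^\pi(s,a)=v^\pi(s)$.

A \emph{selection} of $\pi$ is a deterministic policy $\rho$ with $\pi(\rho(s)|s)>0$ for all $s$. The set $\sigma_\pi$ is closed under $\rho$, and $T^\rho v^\pi=v^\pi$ on it. Hence
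\begin{equation}\label{eq:select}
\sigma_\rho\subseteq\sigma_\pi\qquad\text{and}\qquad v^\rho=v^\pi\ \text{ on }\sigma_\pi .
\end{equation}

Suppose that the reward is generic. If $\pi$ randomized at some $s\in\sigma_\pi$, two selections would differ at $s$ and have the same value there. So $\pi$ is deterministic on its support. Genericity at $s_0$ then shows that two stationary policies with equal returns have the same support and agree on it.

Finally, unions of viable sets are viable, so every set has a largest viable subset. It is found by repeatedly deleting the states that have no action staying in the set. For every policy $\pi$, the set $\bs_\pi$ is viable. If $\tau\supseteq\bs_\pi$ is viable, the actions that $\pi$ uses on $\bs_\pi$ belong to the restricted MDP, so
\begin{equation}\label{eq:relax}
v^\pi\le v_\tau\ \text{ on }\bs_\pi .
\end{equation}
Policies of a restricted MDP are extended arbitrarily to the other states.

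\subsection{Proof of Lemma~\ref{lem:window}}

\begin{proof}
For $y\in D$, let $g(y)$ be the largest number of states in a walk of $P^\rho$ that starts at $y$ and avoids $\bs_\pi$, with $g(y)=0$ on $\bs_\pi$. By assumption $g\le m$. Put $u(y)=(T^{g(y)}v^\pi)(y)$, so that $u\le T^mv^\pi$ on $D$.

If $g(y)\ge1$, every $y'$ with $P^\rho(y'|y)>0$ has $g(y')\le g(y)-1$. Therefore
\[
(T^\rho u)(y)\le(T\,T^{g(y)-1}v^\pi)(y)=u(y).
\]
If $g(y)=0$, then \eqref{eq:flat} gives $(T^\rho u)(y)\le(T^{m+1}v^\pi)(y)=v^\pi(y)=u(y)$.

Thus $T^\rho u\le u$ on the closed set $D$. Iterating $T^\rho$ yields $v^\rho\le u\le T^mv^\pi$ on $D$. The last claim follows from \eqref{eq:flat}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}

\begin{proof}
Fix $I$ and write $\pi=\pi_I$. At a visited state, call an action \emph{unsafe} if it falls, or if it enters an unvisited rope with positive probability. The other actions are \emph{safe}. Their successors lie in $\bs_\pi$, and $\pi(s)$ is one of them.

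\textbf{Safe actions and returns.} We claim that every safe $a\ne\pi(s)$ has $Q^\pi(s,a)<v^\pi(s)$, and that the returns are distinct. In Example~\ref{ex:parallel}, visited ropes have value $0$, and a safe deviation only gives up a positive reward. The return is a fixed positive multiple of $\sum_{j\in I}2^{-j}$. This proves the claim there.

In Example~\ref{ex:serial}, let $e_j$ be the entry of rope $j\in I$. Only later ropes pay from there on, so $0\le v^\pi(e_j)<2^{-j}$. At an exit $s$, repeating the jump to $e_j$ until it succeeds and then following $\pi$ is worth
\[
F_j=2^{-j}+\beta\,v^\pi(e_j)\in[2^{-j},2^{1-j}).
\]
Here $\beta=\gamma(1-p)/(1-\gamma p)$ if $s$ is slippery and $\beta=\gamma$ otherwise, so $0<\beta<1$. The corresponding quantity for $\bot$ is $0$. The jump chosen by $\pi$ is thus strictly best, and its $F_j$ equals $v^\pi(s)$. The Q-value of any safe jump is $F_j$ at an ordinary exit, and $(1-\gamma p)F_j+\gamma p\,v^\pi(s)$ at a slippery one. This gives the strict inequality.

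For $I\neq I'$, consider the first exit at which $\pi_I$ and $\pi_{I'}$ jump differently. Their values there lie in disjoint intervals. Both returns are the same strictly increasing affine function of that value, so they differ.

\textbf{Unsafe actions.} On an unvisited rope $v^\pi=-M$, while $T^tv^\pi\le1/(1-\gamma)$ everywhere. Let $M\to\infty$. On an unvisited corridor $y_0,\dots,y_m$, induction on $t$ gives $(T^tv^\pi)(y_i)\to-\infty$ whenever $i+t\le m$. At an unvisited slippery state the same holds for every $t$, since each action either falls or stays with probability $p$. So for large $M$, every unsafe action has $(T^tQ^\pi)(s,a)<0\le v^\pi(s)$ for all $t\le m$.

\textbf{Strictness.} Suppose that $T^tv^\pi=v^\pi$ on $\bs_\pi$ for some $t\le m$, as is true for $t=0$. Then $T^tQ^\pi=Q^\pi$ on safe actions. So $\pi(s)$ is the unique maximizer of $(T^tQ^\pi)(s,\cdot)$ at every visited $s$, and $T^{t+1}v^\pi=v^\pi$ on $\bs_\pi$. At $t=m$ this says that $\pi$ is a strict element of $\Pi^m$.

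\textbf{Attraction.} Let $\pi\in\Pi^m$ be strict, in any MDP. At $s\in\sigma_\pi$, the coordinate $\pi(s)$ of the vector projected in \eqref{eq:pgts} exceeds every other coordinate by more than $1$. By continuity this holds for all policies near $\pi$, and the projection of such a vector is the vertex $\pi(s)$. The next iterate therefore agrees with $\pi$ on $\sigma_\pi$, and has the same support and return. It is also close to $\pi$, since the update is continuous and fixes $\pi$. The unique maximizers are then unchanged, so it is stationary.
\end{proof}

In the lower bounds below, we reach a prescribed number of states by adding unreachable states whose only action leads to $\bot$.

\subsection{Proof of Theorem~\ref{th:exact}}

\begin{proof}
Let $X$ be a set of inner states such that $X\cup Z$ meets every window of every policy. Suppose that $\pi,\pi'\in\Pi^m$ satisfy $\sigma_\pi\cap X=\sigma_{\pi'}\cap X$. Then every $\pi'$-window in $\sigma_{\pi'}$ meets $\bs_\pi$, and Lemma~\ref{lem:window} gives $J^{\pi'}\le J^\pi$. By symmetry the returns are equal. Hence $N_m\le2^{|X|}$.

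Taking all inner states gives $N_m\le 2^n$. Example~\ref{ex:serial} with $n$ slippery states attains this.

In a finite-horizon MDP, group the inner layers by their index modulo $m+1$, as in the shifting technique of \cite{baker}. Let $X$ be the smallest of the $m+1$ groups, so that $|X|\le\floor{n/(m+1)}$. A window that avoids $Z$ passes through $m+1$ consecutive layers, so it meets $X$. Example~\ref{ex:parallel}(a) with $\floor{n/(m+1)}$ corridors attains the resulting bound.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}[Proof of (i)]
Say that $\pi\in\Pi^m$ \emph{fits} $(K,B)$ if $K\subseteq\bs_\pi\subseteq\St\setminus B$. Every $\pi\in\Pi^m$ fits one of the initial calls of Algorithm~\ref{alg}.

In every call $K\cup B\supseteq Z\cup C$. The states of a gap lie outside $K\cup B$, so they are one-way and therefore distinct. Reachability is a strict partial order on one-way states, so the choice in line 4 is possible. Each recursive call adds at least $\floor{m/2}+1$ new states to $K\cup B$. The recursion thus has depth at most $\floor{w/(\floor{m/2}+1)}$, and the number of outputs is at most the claimed bound on $N_m$.

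It remains to prove the following. If $\pi$ fits a call, then either that call outputs a policy with return $J^\pi$, or $\pi$ fits one of its two recursive calls. Since $\bs_\pi$ is viable, we have $K\subseteq\bs_\pi\subseteq\tau$. So the call does not stop in line 1, and \eqref{eq:relax} gives
\begin{equation}\label{eq:upper}
v^\pi\le v_\tau=v^\rho\ \text{ on }\bs_\pi .
\end{equation}

\textbf{Case 1: there is no gap.} Every $\rho$-window in $\tau$ meets $K\subseteq\bs_\pi$. Lemma~\ref{lem:window} with $D=\tau$ gives $J^\rho\le J^\pi$. By \eqref{eq:upper} the output has return $J^\pi$.

\textbf{Case 2: a gap $x_0,\dots,x_m$ is chosen.} Let $D$ be the set of states that $\rho$ can reach from $x_0$ in one or more steps. It lies in $\tau$ and is closed under $\rho$. By the choice in line 4, it contains no gap. So Lemma~\ref{lem:window} gives $v^\rho\le T^mv^\pi$ on $D$.

Suppose that $x_i\in\sigma_\pi$ for some $i<m$. The successors of $\rho(x_i)$ at $x_i$ lie in $D$, so
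\[
v^\rho(x_i)=(T^\rho v^\rho)(x_i)\le(T^{m+1}v^\pi)(x_i)=v^\pi(x_i).
\]
By \eqref{eq:upper}, equality holds. Genericity, applied to $\rho$ and a selection of $\pi$, shows that $\pi$ plays $\rho(x_i)$ at $x_i$. Hence $x_{i+1}\in\sigma_\pi$.

So $\sigma_\pi$ meets the gap in a final segment, possibly empty. If $x_j\in\sigma_\pi$, then $\pi$ fits the first recursive call. Otherwise it fits the second.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $\pi\in\Pi^m$ and let $\Gamma=\bs_\pi\setminus W$. There are at most $2^c$ possibilities for $\Gamma$. We construct a viable set $\tau$ with $v_\tau(s_0)=J^\pi$ that has a short description once $\Gamma$ is known.

\textbf{Step 1: scans.} For $x\in W$, let $D(x)$ be the set of states reachable from $x$ in one or more steps of the transition graph. Fix an order on $W$ in which each $x$ comes after all of $W\cap D(x)$. A \emph{scan} goes through $W$ in this order and either keeps or drops each state. Its outcome $\tau$ consists of $\Gamma$ and the kept states.

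When $x$ comes up, the set $\tau_x=\tau\cap D(x)$ is already determined. Suppose that it is viable. Call an action $a$ at $x$ \emph{tight} if its successors lie in $\tau_x$ and, among such actions, it maximizes
\[
R(x,a)+\gamma\sum_{y\in\tau_x}P(y|x,a)\,v_{\tau_x}(y).
\]
Tightness depends only on $\Gamma$ and the earlier decisions. Define the \emph{level} $h$ to be $0$ on $\bs_\pi$, and
\[
h(x)=1+\min_{a\text{ tight}}\ \max_{y:\,P(y|x,a)>0}h(y)\qquad\text{for }x\in W\setminus\sigma_\pi,
\]
with $\min\emptyset=\infty$. Keeping $x$ is \emph{legal} if $h(x)\le m$. Dropping $x$ is \emph{legal} if $h(x)\ge1$. At least one of the two decisions is always legal. A scan is legal if all its decisions are.

If the decisions before $x$ were legal, then $\tau_x$ is indeed viable. It contains the viable set $\bs_\pi\cap D(x)$, and each of its other states $y$ has a tight action leading into $\tau_y\subseteq\tau_x$. In the same way, the outcome $\tau$ of a legal scan is viable and contains $\bs_\pi$.

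\textbf{Step 2: a legal scan determines the return.} No action leaves $D(x)$, so $v_{\tau_x}=v_\tau$ on $\tau_x$. The tight actions at a kept state are therefore its optimal actions in the MDP restricted to $\tau$.

Choose an optimal policy $\rho$ of that MDP which, at each $x\in\tau\setminus\bs_\pi$, plays a tight action attaining the minimum in $h(x)$. Along a walk of $\rho$ inside $\tau\setminus\bs_\pi$, the levels strictly decrease and lie in $\{1,\dots,m\}$. So every $\rho$-window in $\tau$ meets $\bs_\pi$. Lemma~\ref{lem:window} and \eqref{eq:relax} give
\[
v_\tau=v^\pi\ \text{ on }\bs_\pi,\qquad\text{and in particular}\qquad v_\tau(s_0)=J^\pi .
\]
It follows that at $x\in W\cap\sigma_\pi$, every action used by $\pi$ is tight, and its successors have level $0$. Together with the definition of $h$, this gives, for all $x\in W$ and $t\ge1$,
\begin{equation}\label{eq:level}
h(x)\le t\iff\text{some tight action at $x$ has all its successors at levels below $t$.}
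\end{equation}

\textbf{Step 3: experts.} We use the fact that one level determines the union of the levels below it. This is a form of the principle that a closed set of a convex geometry is determined by its extreme points \cite{edelman}.

Introduce an \emph{expert} for each $L\subseteq W$ with $|L|\le w/m$. During a scan, expert $L$ maintains a set $K_L$, initially $\Gamma$. It advises keeping $x$ if some tight action at $x$ has all its successors in $K_L$, and advises dropping $x$ otherwise. It then adds $x$ to $K_L$ if it advised keeping, $x$ was kept, and $x\notin L$. Its advice depends only on $L$, $\Gamma$ and the earlier decisions.

We claim that in every legal scan, some expert gives only legal advice. Choose $t\in\{1,\dots,m\}$ for which $L=\{x\in\tau:h(x)=t\}$ has at most $w/m$ elements. We show by induction along the scan that $K_L$ consists of $\Gamma$ and the states kept so far whose level is below $t$. Suppose this holds when $x$ comes up. By \eqref{eq:level}, the expert advises keeping exactly when $h(x)\le t$. It therefore adds $x$ exactly when $x$ is kept and $h(x)<t$, which completes the induction. Its advice to keep is legal because $t\le m$, and its advice to drop is legal because then $h(x)>t\ge1$.

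\textbf{Step 4: halving.} We now specify one scan, using the halving algorithm \cite{littlestone}. Initially all experts are active. At each state, follow the majority of the active experts if its advice is legal, with ties counted as `keep'. Otherwise take the opposite decision, \emph{mark} the state, and deactivate the experts that gave the illegal advice.

This scan is legal, so by Step 3 some expert is never deactivated. Each mark deactivates at least half of the active experts. We use the standard bound $\sum_{i\le\alpha w}\binom wi\le2^{wH(\alpha)}$ for $\alpha\le1/2$. It shows that there are at most $2^{wH(1/m)}$ experts, and hence at most $wH(1/m)$ marks.

As in \cite{bendavid}, the run can be recovered from the positions of its mistakes. Given $\Gamma$ and the marked set, we can replay the scan without knowing $\pi$. We follow the majority at unmarked states, and at marked states we overrule and deactivate it. This recovers $\tau$, and therefore $J^\pi$. For $m\ge10$ we have $H(1/m)<1/2$, so there are at most $2^{wH(H(1/m))}$ possible marked sets. Multiplying by $2^c$ gives the bound. Its asymptotic form follows from $H(\alpha)=O(\alpha\log(1/\alpha))$.
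\end{proof}

\begin{proof}[Proof of (iii)]
Take Example~\ref{ex:serial} with $c$ slippery states and $\floor{w/(m+1)}$ corridors. Its cyclic states are exactly the slippery ones. Proposition~\ref{prop:examples} gives $2^{c+\floor{w/(m+1)}}$ strict stationary policies with distinct returns. Both properties persist under small changes of $R$, and generic rewards are dense.
\end{proof}

\subsection{Proof of Theorem~\ref{th:det}}

\begin{proof}
We use a weighted count in the style of Lubell's proof of Sperner's theorem \cite{lubell}. Write $k=m+1$. For each stationary return, fix a policy $\pi\in\Pi^m$ with that return and a selection $\rho$ of $\pi$. Call $U\subseteq\sigma_\rho\setminus Z$ a \emph{landmark set} of the return if every $\rho$-window in $\sigma_\rho$ meets $U\cup Z$.

\textbf{Different returns share no landmark set.} Suppose that $U$ is a landmark set for both $(\pi,\rho)$ and $(\pi',\rho')$. By \eqref{eq:select}, $U\cup Z\subseteq\bs_\pi$. Lemma~\ref{lem:window}, applied to $\rho'$ on $\sigma_{\rho'}$, gives $J^{\pi'}=J^{\rho'}\le J^\pi$. By symmetry the returns are equal.

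\textbf{Each return has many landmark sets.} Give the empty set weight $1$, and give a nonempty set $U$ of inner states weight $k^{1-|U|}$. We claim that the landmark sets of each return have total weight at least $1$.

The trajectory of $\rho$ begins $s_0,y_1,\dots,y_r$, where $y_1,\dots,y_r$ are the distinct inner states of $\sigma_\rho$. If $r=0$, the empty set is a landmark set. Otherwise let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{1,\dots,k\}$, and put
\[
i_1=r,\qquad i_{j+1}=i_j-\xi_j,\qquad U=\{y_{i_j}:i_j\ge1\}.
\]
For each $1\le i\le r$, the smallest $i_j\ge i$ is at most $\min\{r,i+m\}$. So the window that starts at $y_i$ meets $U$. Every other window in $\sigma_\rho$ starts in $Z$. Thus $U$ is always a landmark set. A given value of $U$ determines $\xi_1,\dots,\xi_{|U|-1}$, so its probability is at most its weight. Summing over the values of $U$ proves the claim.

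\textbf{Counting.} The two claims show that $N_m$ is at most the total weight of all sets of inner states:
\[
N_m\le1+\sum_{j=1}^n\binom nj k^{1-j}=k\Big(1+\frac1k\Big)^n-m\le1+k\big(e^{n/k}-1\big)\le(n+1)e^{n/k}.
\]
The last step uses $e^x-1\le xe^x$. If $k\ge n$, convexity gives $k(e^{n/k}-1)\le(e-1)n$. If $k\ge n^2$, the terms with $j\ge2$ sum to at most $\sum_{j\ge2}1/j!<1$, so $N_m\le n+1$.

The lower bounds follow from Proposition~\ref{prop:examples}, applied to Example~\ref{ex:serial} with $\floor{n/k}$ corridors and to Example~\ref{ex:parallel}(b) with $q=n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:compute}}

\begin{proof}
Let $E=2^{c+2w/(m+1)}$. Algorithm~\ref{alg} makes at most $2E$ calls, each solving at most one MDP, and has at most $E$ outputs. Viable subsets and gaps are found by graph searches. By the proof of Theorem~\ref{th:main}(i), every $\pi\in\Pi^m$ has the same return as some output $\rho$. By genericity, $\pi$ then agrees with $\rho$ on $\sigma_\rho$.

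It remains to decide, for each output $\rho$, whether some policy that agrees with it on $\sigma_\rho$ is stationary. All such policies have support $\sigma_\rho$ and the same values there. One of them, $\rho^-$, minimizes the value at all states simultaneously, and it is found by solving one more MDP. If any of them, say $\pi$, is stationary, then on $\sigma_\rho$
\[
v^{\rho^-}\le T^{m+1}v^{\rho^-}\le T^{m+1}v^\pi=v^\pi=v^{\rho^-}.
\]
So it suffices to test \eqref{eq:stat} for $\rho^-$, which takes $m+1$ Bellman updates.
\end{proof}

\end{document}
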